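\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\act}{{\textstyle\sum^{*}}}

\begin{document}
\title{The quantum query complexity of\\ conditional independence testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the quantum query complexity of testing conditional independence at any sufficiently small fixed accuracy. Given purified access to a distribution of $(I,J,Z)$ on $[n]\times[m]\times[k]$, with $2\le m\le n$ and $k\ge2$, deciding whether $I$ and $J$ are independent given $Z$ takes
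\[
\widetilde\Theta\Big(\sqrt k\,\max\big\{\sqrt n,\ (nm)^{1/3}\big\}\Big)
\]
queries. On the cube $[n]^3$ this is $\widetilde\Theta(n^{7/6})$, compared with $\Theta(n^{7/4})$ classical samples. For bounded $m$ we also obtain the dependence on the accuracy, $\widetilde\Theta(\sqrt{nk}/\epsilon)$. The main contribution is the lower bound. It shows that searching for collisions across many values of $Z$ at once gains nothing over running an independence tester on one value at a time. The proof tracks what an algorithm can learn about hidden heavy rows, columns and slices.
\end{abstract}

\section{Introduction}
Let $(I,J,Z)$ be a random triple with distribution $p$ on $[n]\times[m]\times[k]$. Suppose we keep $I$ and $Z$ from one sample and take $J$ from a fresh sample with the same value of $Z$. This exchange preserves $p$ exactly when $I$ and $J$ are independent given $Z$. We call the matrix $(p_{ijz})_{i,j}$ the \emph{slice} at $z$, and write $p^z$ for its normalization. The exchange moves $p$ by
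\[
\delta(p)=\sum_{z}p_Z(z)\,\delta_z,\qquad \delta_z=\|p^z-p^z_I\times p^z_J\|_1 .
\]
Conditional independence testing asks us to distinguish $\delta(p)=0$ from $\delta(p)\ge\epsilon$. Canonne, Diakonikolas, Kane and Stewart~\cite{cdks} gave the first sublinear classical testers.

For $k=1$, Xiong~\cite{xiong} recently showed that a quantum algorithm can test independence at a cost governed by the cube root of the domain size, provided the two alphabets are not too unbalanced. One might expect the same for general $k$. If $Z$ and all conditional marginals are uniform, the problem is uniformity testing, and $O((nmk)^{1/3})$ queries suffice at fixed accuracy~\cite{bhh,cko}. We show that unknown marginals destroy this saving across slices, although it survives within each slice.

\subsection{Main results}
\begin{definition}[Purified access~\cite{gl}]
An oracle for $p$ is a unitary with
$U_p\ket0=\sum_{i,j,z}\sqrt{p_{ijz}}\,\ket{i,j,z}\ket{\phi_{ijz}}$,
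where the $\ket{\phi_{ijz}}$ are unknown orthonormal states. A query is a use of $U_p$ or $U_p^\dagger$, possibly controlled.
\end{definition}

Xiong's theorem~\cite[Theorem~1]{xiong} states that, for $2\le m\le n$ and $0<\epsilon\le1$, the case $k=1$ can be solved with probability $2/3$ using $\tO(Q_{n,m}(\epsilon))$ queries, where
\[
Q_{n,m}(\epsilon)=\max\left\{\frac{\sqrt n}{\epsilon},\ \min\left(\frac{(nm)^{1/3}}{\epsilon^{4/3}},\frac{\sqrt{nm}}{\epsilon}\right)\right\}.
\]
Throughout, a tilde hides polylogarithmic factors in the parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ such that the following holds for all $2\le m\le n$, $k\ge2$ and $0<\epsilon\le\epsilon_0$. Consider the problem of distinguishing $\delta(p)=0$ from $\delta(p)\ge\epsilon$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] It can be solved with $\tO\big(\sqrt k\,Q_{n,m}(\epsilon)\big)$ queries.
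\item[(b)] It requires $\widetilde\Omega\big(\sqrt k\,(nm)^{1/3}/\epsilon^{2/3}\big)$ queries.
\item[(c)] It requires $\widetilde\Omega\big(\sqrt{nk}/\epsilon\big)$ queries.
\end{enumerate}
In particular, its complexity at fixed $\epsilon$ is $\widetilde\Theta\big(\sqrt k\max\{\sqrt n,(nm)^{1/3}\}\big)$. If $m=O(1)$ or $m\le\epsilon\sqrt n$, its complexity is $\widetilde\Theta(\sqrt{nk}/\epsilon)$.
\end{theorem}

Part (b) is the central result. The lower bounds are self-contained, and only part (a) uses~\cite{xiong}. When $m$ is large, the bounds do not match in their dependence on $\epsilon$, and we leave that dependence open.

The promise in~\cite{cdks} is stated as distance to the nearest conditionally independent distribution. This $\ell_1$ distance is at most $\delta(p)$, and our hard instances are far in that stronger sense. The theorem therefore holds for either promise.

We know of no earlier quantum bounds stated for this problem. Table~\ref{tab} lists the classical bounds and the quantum lower bounds that follow from general results.

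\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Resource counted & $n=m=2$ & $n=m=k$\\
\midrule
Canonne et al.~\cite{cdks} & Samples & $\Theta(k^{6/7})$ & $\Theta(n^{7/4})$\\
Sample-to-query lifting~\cite{lift} applied to~\cite{cdks} & Purified queries & $\widetilde\Omega(k^{3/7})$ & $\widetilde\Omega(n^{7/8})$\\
Collision lower bound~\cite{as,kutin} & Purified queries & $\Omega(k^{1/3})$ & $\Omega(n)$\\
Theorem~\ref{thm:main} & Purified queries & $\widetilde\Theta(k^{1/2})$ & $\widetilde\Theta(n^{7/6})$\\
\bottomrule
\end{tabular}
\caption{Conditional independence testing at fixed accuracy.}\label{tab}
\end{table}

\subsection{Techniques}
We describe part (b) at fixed accuracy. Put $h\approx(nm)^{1/3}$. Each slice has about $h$ heavy rows and $h$ heavy columns, which carry half of the respective marginals. In the dependent case, the mass where light rows meet light columns is gathered into \emph{noise cells} of relative mass $h^{-3}$. Two samples in one noise cell are evidence of dependence. Collisions in heavy cells, however, are $h$ times more frequent.

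Consider an algorithm with $T$ queries, and put $\kappa\approx T^2/k$. Deciding whether the row of a sample is heavy is a Grover search of cost $\sqrt{kh}$, and the algorithm can afford about $\kappa/h$ such decisions. It may first select $\kappa/h$ light samples and then search for a collision with them. This succeeds with probability about $\kappa\cdot(\kappa/h)\cdot h^{-3}$. It may instead find collisions first and then search among them for a light one. This succeeds with probability about $(\kappa/h)\cdot h^{-1}$. Both probabilities become constant at $\kappa=h^2$, that is, at $T=\sqrt k\,h$.

Two further layers stop the algorithm from simply counting collisions. Some slices are point masses, tuned so that the first two moments of a slice agree in the two cases. Also, the masses of the slices range over all scales between $1/k$ and $1$, and only the lightest slices are dependent.

To cover all algorithms, we purify the random input and regard its Fourier modes as a record of stored samples. A bound on the antiholomorphic derivative of the state, combined with a Hardy inequality, shows that only $\tO(\kappa)$ of the lightest slices hold two or more samples. We deduce that the record contains $\tO(\kappa/h)$ examined rows and columns and $\tO(\kappa/h)$ relevant collisions. Finally, we construct an isometry between the records of the two cases. Its failure to commute with a query is bounded by these three counts.

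\subsection{Related works}
Classical independence testing was introduced by Batu et al.~\cite{batu} and settled by Diakonikolas and Kane~\cite{dk}. The conditional problem is treated in~\cite{cdks}, with later work on minimax rates~\cite{nbw} and on conditional mutual information~\cite{sst}. Hiding dependence behind heavy labels is an idea from these classical lower bounds. Heavy slices and moment matching within a slice both appear in~\cite{cdks}.

Bravyi, Harrow and Hassidim~\cite{bhh} gave a cube-root quantum tester for uniformity, whose dependence on $\epsilon$ was improved by Canonne, Kothari and O'Donnell~\cite{cko}. Gily\'en and Li~\cite{gl} tested independence with $\tO(\sqrt{nm}/\epsilon)$ queries, the bound that Xiong~\cite{xiong} improved. Bun, Kothari and Thaler~\cite{bkt} proved nearly square-root lower bounds for estimating entropy and statistical distance. Their instances do not impose an exact null hypothesis such as ours.

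Our record is in the spirit of Zhandry's compressed oracle~\cite{zhandry}. Bounding one count of recorded objects by another is the approach of Liu and Zhandry~\cite{lz}, and of Belovs's recent lower bound for $k$-distinctness~\cite{belovs26}, which also transfers states between input distributions. Comparing two purified computations through an operator on the input register is the adversary method~\cite{ambainis,hls}. Belovs~\cite{belovs19} applied that method to distinguishing two known distributions.

\subsection{Organization}
Section~\ref{sec:tester} gives the tester and proves part (a). Section~\ref{sec:compare} develops the tools common to both lower bounds. Sections~\ref{sec:cells} and~\ref{sec:rows} prove parts (b) and (c). We write $\lesssim$ for an inequality up to an absolute constant.

\section{The Conditional Independence Tester}\label{sec:tester}
Algorithm~\ref{alg} runs Xiong's tester on a random slice, at each dyadic accuracy. It uses amplitude estimation~\cite{bhmt} and fixed-point amplitude amplification~\cite{ylc}.

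\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Conditional independence tester}\label{alg}
Let $r$ be the number of values $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge\epsilon/8$\;
\ForEach{such $\eta$}{
$\theta\gets\epsilon/(8k\eta)$,\quad $\alpha\gets\epsilon/(4r\eta)$\;
Define a trial as follows. Draw $z\sim p_Z$. Decide whether $p_Z(z)\ge\theta$ or $p_Z(z)\le\theta/2$, and output $0$ on the second answer. Otherwise run the independence tester on $p^z$ at accuracy $\eta$, and output $1$ if it rejects\;
Run the trial coherently and decide whether it outputs $1$ with probability at least $\alpha/2$ or at most $\alpha/4$. On the first answer, \Return{\textsc{reject}}\;
}
\Return{\textsc{accept}}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $p_Z(z)\ge\theta/2$, fixed-point amplification implements an oracle for $p^z$ to any inverse polynomial error with $\tO(\theta^{-1/2})$ queries. The test on $p_Z(z)$ has the same cost. By repetition we make the total error of a trial at most $\alpha/4$, and the error of each outer decision at most $1/(3r)$.

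If $\delta(p)=0$, a trial outputs $1$ only through an error, so the tester accepts with probability at least $2/3$.

Suppose $\delta(p)\ge\epsilon$. The slices with $\delta_z<\epsilon/4$ or $p_Z(z)\delta_z<\epsilon/(4k)$ contribute at most $\epsilon/2$ to $\delta(p)$. Hence, for some $\eta$, the remaining slices with $\eta\le\delta_z\le2\eta$ contribute at least $\epsilon/(2r)$. Each of them has mass at least $\theta$, and together they have mass at least $\alpha$. That trial outputs $1$ with probability at least $\alpha/2$.

The cost at accuracy $\eta$ is $\tO\big((\alpha\theta)^{-1/2}Q_{n,m}(\eta)\big)=\tO\big(\sqrt k\,\eta Q_{n,m}(\eta)/\epsilon\big)$. Since $\eta Q_{n,m}(\eta)$ is nonincreasing, this is $\tO(\sqrt k\,Q_{n,m}(\epsilon))$.
\end{proof}

\section{Comparing Two Ensembles}\label{sec:compare}

\subsection{From testers to evolutions}
An \emph{ensemble} is a random vector $w\ge0$ of weights on a finite set of \emph{cells}, together with a fixed map from the cells to $[n]\times[m]\times[k]$. Let $\bar w$ be the image of $w$ under this map. Take independent uniform phases $\theta_{c\ell}$, for each cell $c$ and $\ell\in[L']$, and an extra basis vector $\ket\bot$. Put
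\[
\ket\psi=\frac1{\sqrt{L'}}\sum_{c,\ell}\sqrt{w_c}\,e^{i\theta_{c\ell}}\ket{c,\ell},
\qquad X=\ket\psi\bra\bot+\ket\bot\bra\psi .
\]
A \emph{$T$-step algorithm} alternates input-independent unitaries with at most $T$ controlled evolutions $e^{-itX}$, $0\le t\le1$. Its \emph{advantage} is the difference between its rejection probabilities on two ensembles, numbered $0$ and $1$, with the same cells and the same map.

\begin{lemma}\label{lem:reduce}
Let $c_0,C_0>0$ be constants and let $0<\eta\le1/2$. Suppose that:
\begin{enumerate}
\item in both ensembles, $\|w\|_1\ge1$ and $\E\|w\|_1\le C_0$;
\item in ensemble $0$, every slice of $\bar w$ has rank at most one;
\item there are $r$ disjoint $2\times2$ submatrices of slices, each of which, with probability at least $c_0$ in ensemble $1$, has entries at most $C_0/r$ and $|\det|\ge c_0\eta/r^2$.
\end{enumerate}
Then, for a constant $c_1>0$, a $q$-query tester at accuracy $c_1\eta$ gives an $O(q\log 2q)$-step algorithm with advantage at least $c_0/4$.
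\end{lemma}

\begin{proof}
A submatrix with these two properties has smallest singular value at least $c_0\eta/(2C_0r)$. This also bounds its $\ell_1$ distance from every singular matrix. With probability at least $c_0/2$, at least $c_0r/2$ of the submatrices have both properties. Except with probability $c_0/16$, we have $\|w\|_1\le C_1:=16C_0/c_0$. When both events occur, $\bar w/\|w\|_1$ is at distance at least $c_1\eta$ from every conditionally independent distribution, where $c_1=c_0^2/(4C_0C_1)$.

Identify $\ket\bot$ with the all-zero state. Identify $\ket{c,\ell}$ with the state that holds the image of $c$ in the outcome registers and $(c,\ell)$ in the auxiliary register. The eigenvalues of $X$ are $0$ and $\pm\|\psi\|$. Changing the sign of the negative eigenvector gives a self-inverse unitary that sends $\ket\bot$ to $\ket\psi/\|\psi\|$. This is an oracle for $\bar w/\|w\|_1$.

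When $1\le\|\psi\|^2\le C_1$, phase estimation with majority voting implements this oracle to error $\gamma$ in $O(\log(1/\gamma))$ steps. Backward evolution is available by conjugating with the reflection about $\ket\bot$. Reduce the combined error of the tester and the simulation to $c_0/16$. The rejection probabilities are then at most $c_0/8$ and at least $3c_0/8$.
\end{proof}

We will take $\eta=\epsilon/c_1$, which is at most $1/2$ when $\epsilon_0$ is small enough.

\subsection{Blocks and their records}\label{sec:blocks}
Our ensembles consist of $N$ independent \emph{blocks}, indexed by $z$. Block $z$ has a mass $\mu_z$ and a hidden variable $\tau_z$ from a finite set, and its cells have weights $\mu_zw_c(\tau_z)$. A \emph{model} specifies the law $\pi$ of $\tau$ and the functions $w_c(\tau)\le2$.

Put $\mu_0=1/(2N)$ and $\Lambda=1+\ln(1/\mu_0)$. To choose a mass, draw $v\in\mathcal I=[-\Lambda\mu_0,1]$ with density $\mu(v)^{-2}/K$, where
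\[
\mu(v)=\max\{v,\mu_0\},\qquad K=(\Lambda+2)/\mu_0-1\le3\Lambda/\mu_0 .
\]
The block has mass $\mu(v)$. It is \emph{active} if $v\le\mu_0$. Integration shows that this has probability at least $2/3$, and that $\E\sum_z\mu_z\le1$.

In ensemble $0$, every block follows model $0$. In ensemble $1$, the active blocks follow model $1$ and the others follow model $0$. Both ensembles also contain one cell of weight $1$, alone in slice $k$, so that $\|w\|_1\ge1$. We treat this cell identically in both ensembles, and it contributes to none of the estimates below.

Purify all the randomness in a register, which we call the \emph{record}. A Fourier mode of the phases assigns an integer to each pair $(c,\ell)$, and initially all these integers are zero. Applying $X$ to nonnegative modes can create a negative entry. It does so with amplitude $O(L'^{-1/2})$, and the resulting vectors are orthogonal for different $(c,\ell)$. By Duhamel's formula, compressing $X$ to the nonnegative modes changes the state by $O(TL'^{-1/2})$. We make this compression and let $L'\to\infty$.

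Summing a mode over $\ell$ gives, in each block, a multiset $D$ of cells. We call its elements the \emph{stored samples}, and write $d=|D|$. The span of the states with a given $D$ is the \emph{sector} $D$. Define
\[
A_c\ket{D,\tau}=\sqrt{w_c(\tau)}\,\ket{D+c,\tau},\qquad \psi_{z,c}=\sqrt{\mu_z}\,A_{z,c},\qquad
X=\sum_{z,c}\ket{z,c}\bra\bot\otimes\psi_{z,c}+\text{h.c.}
\]
Here we have suppressed the factors $V_c=L'^{-1/2}\sum_\ell e^{i\theta_{c\ell}}\ket\ell$, which are isometries. Every operator we construct below preserves the mode and depends on it only through $D$. The $V_c$ therefore do not affect norms when a sample is added. When a sample is removed from a vector $g_c$, we replace $g_c$ by $V_c^\dagger g_c$, which increases none of the quadratic forms we use. We likewise suppress the control qubit, whose projector can only decrease our bounds.

Let $\Psi$ be the state in ensemble $0$ at an arbitrary time, and write $\av W=\av{\Psi,W\Psi}$. Let $\Psi_\bot$ and $\Psi_{z,c}$ be its components according to the query register. We use three facts.
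\begin{itemize}
\item The masses and hidden variables keep their initial law, since $X$ is diagonal in them.
\item At most $T$ samples are stored. Indeed, $X$ conserves their number plus the indicator that the query register is $\bot$.
\item For a Hermitian operator $W$ on the record,
\begin{equation}\label{eq:growth}
\Big|\frac{d}{dt}\av W\Big|\le2\Big|\sum_{z,c}\av{\Psi_{z,c},[W,\psi_{z,c}]\Psi_\bot}\Big|
\le2\Big(\sum_{z,c}\|[W,\psi_{z,c}]\Psi\|^2\Big)^{1/2}.
\end{equation}
\end{itemize}
These facts and the next two lemmas remain valid if some transitions of $A_c$ are deleted by a rule depending on $(D,c,\tau)$. We will need this in Section~\ref{sec:cells}. For an operator $W$ on one block, $\act W$ denotes the sum of its copies over the active blocks. We put
\[
\kappa=\mu_0T^2 .
\]

\subsection{Comparison block by block}
Superscripts $0$ and $1$ refer to the two ensembles.

\begin{lemma}\label{lem:compare}
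For each $z$, let $\Gamma_z$ be a sector-preserving isometry from the record of block $z$ in ensemble $0$ to its record in ensemble $1$. Suppose it maps the initial state to the initial state. Put
\[
\Delta_{z,c}=\psi^1_{z,c}\Gamma_z-\Gamma_z\psi^0_{z,c},\qquad
\nabla_{z,c}=\psi^{1\dagger}_{z,c}\Gamma_z-\Gamma_z\psi^{0\dagger}_{z,c}.
\]
Then the advantage is at most $2T\sqrt{\mathcal D}$, where $\mathcal D$ is the supremum over time of
\[
\sum_{z,c}\|\Delta_{z,c}\Psi\|^2+\sum_z\Big\|\sum_c\nabla_{z,c}\Psi_{z,c}\Big\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\bigotimes_z\Gamma_z$. It commutes with the algorithm's unitaries and with its final measurement. By Duhamel's formula it suffices to show that $\|(X^1\Gamma-\Gamma X^0)\Psi\|^2\le\mathcal D$.

The terms that add a sample are mutually orthogonal and contribute $\sum_{z,c}\|\Delta_{z,c}\Psi_\bot\|^2$. The terms that remove one contribute the second sum in the statement, together with cross terms between different blocks. Put $B_{z,c}=\Gamma_z^\dagger\Delta_{z,c}$. Since $\Gamma_z$ is an isometry, $\Gamma_z^\dagger\nabla_{z,c}=B_{z,c}^\dagger$. Operators on different blocks commute, so the cross term for $z\ne z'$ is
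\[
\av{B_{z,c}^\dagger\Psi_{z,c},\,B_{z',c'}^\dagger\Psi_{z',c'}}
=\av{B_{z',c'}\Psi_{z,c},\,B_{z,c}\Psi_{z',c'}} .
\]
The sum of these terms is at most $\sum_{z,c,z',c'}\|\Delta_{z',c'}\Psi_{z,c}\|^2$. Adding the contribution of $\Psi_\bot$ gives at most $\sum_{z,c}\|\Delta_{z,c}\Psi\|^2$.
\end{proof}

\subsection{Few active blocks hold two samples}
For fixed masses, $\Psi$ is a unit vector that depends smoothly on them. Write its component with $d$ samples in block $z$ as $\mu_z^{d/2}f_{z,d}$, and put
\[
\mathcal E_{z,d}=\E\big[\mu_z^{d+1}\|\partial_{\mu_z}f_{z,d}\|^2\big].
\]

\begin{lemma}\label{lem:hardy}
Let $B_0\ge1$ bound $\E\max_z\|w(\tau_z)\|_1$ in ensemble $0$. Then
\[
\sum_{z,d}\mathcal E_{z,d}\le B_0T^2,\qquad \av{\act d\,\one_{d\ge2}}\lesssim\Lambda^2B_0\,\kappa .
\]
\end{lemma}

\begin{proof}
Replace each $\sqrt{\mu_z}$ in $\psi_{z,c}$ by a complex number $\zeta_z$. Multiplying $\zeta_z$ by $e^{i\alpha}$ multiplies the component with $d$ samples in block $z$ by $e^{id\alpha}$. That component is therefore $\zeta_z^df_{z,d}(|\zeta_z|^2)$, and its derivative in $\bar\zeta_z$ is $\zeta_z^{d+1}f'_{z,d}$.

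On the other hand, $(\partial X/\partial\bar\zeta_z)\Psi=\ket\bot\sum_cA_{z,c}^\dagger\Psi_{z,c}$. Cauchy--Schwarz, applied for each value of the hidden variables, gives
\[
\sum_z\Big\|\sum_cA_{z,c}^\dagger\Psi_{z,c}\Big\|^2\le\sum_{z,c}\av{\Psi_{z,c},\|w(\tau_z)\|_1\Psi_{z,c}}\le B_0 .
\]
Apply Duhamel's formula and the triangle inequality to the vector $(\partial\Psi/\partial\bar\zeta_z)_z$. Its squared norm is at most $B_0T^2$, which proves the first claim.

Now fix $z$, $d\ge2$ and the other masses, and write $f=f_{z,d}$. Then
\[
\|f(\mu_0)\|^2\le2\|f(1)\|^2+2\int_{\mu_0}^1\mu^{1-d}\,d\mu\int_{\mu_0}^1\mu^{d-1}\|f'\|^2\,d\mu .
\]
The first integral is at most $3\Lambda\mu_0^{2-d}/d$. The second has expectation at most $K\mathcal E_{z,d}$. Hence
\[
d\,\mu_0^d\,\E\|f(\mu_0)\|^2\le4\mu_0^2\,\E\|f(1)\|^2+18\Lambda^2\mu_0\,\mathcal E_{z,d}.
\]
The left side is at least $d$ times the probability that block $z$ is active and holds $d$ samples. Sum over $z$ and $d\ge2$, using $\sum_d\|f_{z,d}(1)\|^2=1$ and $N\mu_0=1/2$.
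\end{proof}

\section{The Lower Bound from Hidden Collisions}\label{sec:cells}

\subsection{The instance}
Take $N=k-1$, with one block for each slice other than slice $k$. Put
\[
h=(nm/\eta^2)^{1/3},\qquad\omega=h^{-3},\qquad\lambda=\frac1{L-h},\qquad\rho=\frac{\lambda^2}{\omega}.
\]
Here $L$ is a multiple of $nm$ that tends to infinity with $n,m,k,\eta,T$ fixed. The cells of a block are the pairs $(x,y)\in[L]^2$, mapped to $(x\bmod n,\ y\bmod m)$. A \emph{line} is a row or a column of $[L]^2$. A block is of one of three kinds.

\begin{itemize}
\item \emph{Regular}, with probability $1/2$. Each line is independently \emph{heavy}, with weight $1/h$ and probability $h/L$, or \emph{light}, with weight $\lambda$. Let $a_x$ and $b_y$ be the row and column weights. In model $0$, $w_{xy}=a_xb_y$. In model $1$, each cell also has an independent bit $\nu_{xy}$ of mean $\rho$. If both its lines are light, its weight is $\omega\nu_{xy}$, and it is a \emph{noise cell} when $\nu_{xy}=1$. The other cells have weight $a_xb_y$.
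\item \emph{A point}, supported on one uniformly random cell. In model $1$ this kind has probability $1/4$ and weight $1$. In model $0$ it has probability $1/(4+8\omega)$ and weight $1+2\omega$.
\item \emph{Empty}, with the remaining probability.
\end{itemize}
Put $S=\|a\|_1+\|b\|_1$ for a regular block, and $S=2$ otherwise. Then $S\ge2$ and $\E e^S=O(1)$. In model $0$ we also have $\|w(\tau)\|_1\le S^2$.

The first two hypotheses of Lemma~\ref{lem:reduce} are immediate. For the third, consider an active regular block in model $1$. As $L\to\infty$, its slice, multiplied by $nm/\mu_0$, converges in law to
\[
M_{ij}=\alpha_i\beta_j-1+\eta^2P_{ij}.
\]
Here $\alpha_i,\beta_j\ge1$ have mean $2$, the $P_{ij}$ are Poisson with mean $\eta^{-2}\ge4$, and all these variables are independent.

Consider the submatrix with $i,j\in\{1,2\}$. With constant probability $P_{22}\ge\eta^{-2}$, and so $M_{22}\ge1$. The determinant is affine in $P_{11}$ with slope $\eta^2M_{22}$. Each value of $P_{11}$ has probability at most $\eta/2$, so $|\det|\ge\eta/4$ with conditional probability at least $1/2$. By Markov's inequality, the entries are bounded by a constant with probability as close to $1$ as we wish. Thus the third hypothesis holds with $r=N\lfloor n/2\rfloor\lfloor m/2\rfloor$.

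\subsection{Admissible records and three counts}
Write $w^D=\prod_cw_c^{D_c}$. Call $(D,\tau)$ \emph{admissible} if $w^D(\tau)>0$ and, for a regular block, every light line with two or more stored samples has all of them in one noise cell. In model $0$, this says that a light line holds at most one sample.

We may compress the $A_c$ to the admissible states, at a cost of $o(1)$ as $L\to\infty$. To see this, call an admissible state \emph{strict} if no line through a noise cell has a stored sample outside that cell. Both conditions are preserved when a sample is removed. With probability $1-o(1)$, no two noise cells of a block share a line. In that case, a cell whose addition destroys strictness is not a noise cell, and it lies on a light line through a stored sample or a noise cell. Such cells have total weight $O(\lambda S(T+\#\text{noise cells}))$, which tends to zero in probability. By Duhamel's formula, the original evolution and the admissible evolution are both within $o(1)$ of the strict one. From now on we use the admissible evolution.

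In either model, define the \emph{ground state} of sector $D$ by
\[
u_D=M_D^{-1/2}\sum_\tau\sqrt{\pi(\tau)w^D(\tau)}\,\ket{D,\tau},\qquad M_D=\sum_\tau\pi(\tau)w^D(\tau),
\]
with both sums over admissible $\tau$. The initial state is $u_\emptyset$, and
\begin{equation}\label{eq:ground}
A_cu_D=\sqrt{M_{D+c}/M_D}\;u_{D+c}.
\end{equation}
Let $\hat u_D$ be the normalized regular part of $u_D$. Let $\mathcal B$ be spanned by all non-regular states and by the $\hat u_D$ with $|D|\le2$. The mean of $\|w(\tau)\|_1$ in each such $\hat u_D$ is $O(1)$, because all but four lines and two noise bits have their prior law. Since $\sum_cA_c^\dagger A_c$ is diagonal and at most $\|w(\tau)\|_1$,
\begin{equation}\label{eq:bounded}
\sum_c\|A_cf\|^2\lesssim\|f\|^2\qquad(f\in\mathcal B).
\end{equation}

In model $0$, the regular part of each sector is a tensor product over the lines, and so is $\hat u_D$. A line with one sample has the factor $(\ket{\text{heavy}}+\ket{\text{light}})/\sqrt2$, and a line with more samples is heavy. Let $Q_x$ project orthogonally to the factor of line $x$. Our counts are the following operators in model $0$.
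\begin{itemize}
\item $F$ is the projector orthogonal to all $u_D$ with $|D|\le1$.
\item $Y$ is the sum of $Q_x$ over all lines. It counts the examined lines.
\item $R=\sum_c\max\{D_c-1,0\}$ counts the collisions.
\end{itemize}
Both $Y$ and $R$ are defined to be zero on non-regular states.

\subsection{An isometry for one slice}
\begin{lemma}\label{lem:slice}
There is a sector-preserving isometry $\Gamma$ from the record of model $0$ to that of model $1$, with $\Gamma u^0_\emptyset=u^1_\emptyset$, such that $\Delta_c=A^1_c\Gamma-\Gamma A_c^0$ and $\nabla_c=A_c^{1\dagger}\Gamma-\Gamma A_c^{0\dagger}$ satisfy
\begin{align}
\sum_c\|\Delta_cf\|^2&\lesssim\av{f,\big(h^{-4}(d+1)F+h^{-3}Y+h^{-3}SR\big)f},\label{eq:add}\\
\Big\|\sum_c\nabla_cg_c\Big\|^2&\lesssim\sum_c\av{g_c,\big(h^{-4}d+h^{-3}SR+h^{-2}S\big)g_c}.\label{eq:remove}
\end{align}
\end{lemma}

\begin{proof}
We first construct an isometry $\Gamma_0$ that satisfies \eqref{eq:remove}, and satisfies \eqref{eq:add} without the factor $F$. We then correct it.

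\emph{Definition of $\Gamma_0$.}
On empty and point states, $\Gamma_0$ is the identity. The point weights differ by $2\omega$, which contributes $O(\omega^2)$ to both bounds.

Consider a regular state. Call a stored cell a \emph{single} if $D_c=1$, and a \emph{double} if $D_c=2$, provided in each case that its lines contain no other stored cell. In model $0$, both lines of a double are heavy, and every stored cell with two light lines is a single. Put $\ket\rho=\sqrt{1-\rho}\ket0+\sqrt\rho\ket1$. On the two lines and the noise bit of a cell, define
\[
\ket{\mathsf H}=\ket{\text{heavy},\text{heavy}}\ket\rho,\qquad
\ket{\mathsf N}=\ket{\text{light},\text{light}}\ket1,\qquad
\ket{\mathsf G}=\cos\vartheta\ket{\mathsf H}+\sin\vartheta\ket{\mathsf N},
\]
where $\tan^2\vartheta=1/h$. The map $\Gamma_0$ puts each double in the state $\ket{\mathsf G}$ and leaves all other lines unchanged. It sets the noise bit of each stored cell with two light lines to $\ket1$, and the remaining bits to $\ket\rho$. It is an isometry.

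Fix $D$, and consider the transitions between $D$ and $D+c$. We divide the cells $c$ into three classes and bound each class separately.

\emph{Class 1: $c$ is not a single and shares no line with a double.}
Then $D$ and $D+c$ have the same doubles, and the transition is allowed for the same line types in both models. If a line of $c$ is heavy, its weight is also the same, and both mismatches vanish.

If both lines are light, an allowed transition requires them to be empty in $D$. Adding $c$ gives $\sqrt{\omega\rho}\ket1=\lambda\ket1$ in either order, so $\Delta_c=0$. Removing $c$ leaves the difference $\sqrt\omega\ket1-\lambda\ket\rho$ in its noise bit. This vector is orthogonal to $\ket\rho$ and has norm at most $\sqrt\omega$. The contributions of different cells are therefore orthogonal. Their sum has squared norm at most $\omega\sum_c\|g_c\|^2$.

\emph{Class 2: $c$ is a single.}
Let $f_{\mathsf H}$ and $f_{\mathsf N}$ be the coefficients of $f$ at two heavy lines and at two light lines of $c$, with $\Gamma_0$ applied to the other registers. Mixed types allow no transition. Since $\sqrt\omega=h^{-1}\tan\vartheta$,
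\begin{align*}
\Delta_cf&=h^{-1}\big(f_{\mathsf H}\ket{\mathsf H}+\tan\vartheta\,f_{\mathsf N}\ket{\mathsf N}-f_{\mathsf H}\ket{\mathsf G}\big)\\
&=h^{-1}(\sec\vartheta-1)f_{\mathsf H}\ket{\mathsf G}+h^{-3/2}(f_{\mathsf N}-f_{\mathsf H})\ket{\mathsf N}.
\end{align*}
Let $c=(x,y)$. The two coefficients agree on $(1-Q_x)(1-Q_y)f$, so
\[
\|f_{\mathsf N}-f_{\mathsf H}\|^2\le2\|Q_xf\|^2+2\|Q_yf\|^2 .
\]
There are at most $d$ singles, and their lines are distinct. This class thus contributes $O(h^{-4}d+h^{-3}Y)$ to \eqref{eq:add}.

For removal, $\nabla_c$ produces the vector $h^{-1}(\cos\vartheta-1)\ket{\mathsf H}+\sqrt\omega\sin\vartheta\ket{\mathsf N}$, of norm $O(h^{-2})$. By Cauchy--Schwarz, the class contributes $O(h^{-4}d)$ to \eqref{eq:remove}.

\emph{Class 3: $c$ shares a line with $e_c\in\{1,2\}$ doubles.}
This includes the case in which $c$ is a double. In model $0$, the cells on the lines of one double have total weight at most $S/h$. The whole class therefore has weight at most $SR/h$.

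The affected doubles are no longer doubles in $D+c$. If $c$ is not itself a double, adding it is forbidden on their $\ket{\mathsf N}$ branches. Hence
\[
\Delta_c=(\cos^{e_c}\vartheta-1)\,\Gamma_0A^0_c .
\]
If $c$ is a double, there is one further term, of squared norm $\omega\sin^2\vartheta\le h^{-4}$. Since $1-\cos^{e_c}\vartheta\le1/h$, the class contributes $O(h^{-3}SR)$ to \eqref{eq:add}.

For removal, fix the hidden variable $\tau$ of model $0$; different values give orthogonal outputs. The vector $A_c^{1\dagger}\Gamma_0g_c$ is obtained from $\Gamma_0A_c^{0\dagger}g_c$ by replacing $\ket{\mathsf G}$ on each affected double with
\[
\ket{\mathsf H}=\cos\vartheta\ket{\mathsf G}-\sin\vartheta\ket{\mathsf G^\perp}.
\]
The part of $\sum_c\nabla_cg_c$ with every double in the state $\ket{\mathsf G}$ has coefficient $\sum_c(\cos^{e_c}\vartheta-1)\sqrt{w_c}\,g_c$. Its squared norm is at most $h^{-2}(SR/h)\sum_c\|g_c\|^2$.

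The part with a given double in the state $\ket{\mathsf G^\perp}$ comes only from cells on the lines of that double. Its squared norm is at most $\sin^2\vartheta\,(S/h)$ times the sum of $\|g_c\|^2$ over those cells. Each cell affects at most two doubles, so these parts add up to at most $2h^{-2}S\sum_c\|g_c\|^2$. This proves the bounds for $\Gamma_0$.

\emph{Correction in sectors with at most two samples.}
Let $|D|\le2$. If $D$ is not of the form $2c$, the regular contributions to $M_D^0$ and $M_D^1$ agree, because $\omega\rho=\lambda^2$. If $D=2c$, they are $h^{-2}/(2L^2)$ and $(h^{-2}+\omega)/(2L^2)$. In every case $\Gamma_0\hat u_D^0=\hat u_D^1$, by the choice of $\vartheta$.

The point contributions to $M_c$ are $1/(4L^2)$ in both models. Those to $M_{2c}$ are $(1+2\omega)/(4L^2)$ and $1/(4L^2)$. Consequently
\begin{equation}\label{eq:moments}
M_D^0=M_D^1\qquad(|D|\le2).
\end{equation}
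The same values show that $\Gamma_0u_D^0=u_D^1$ unless $D=\emptyset$ or $D=2c$. In these two cases the distance between the vectors is $O(\omega)$ and $O(h^{-2})$, respectively.

In each exceptional sector, follow $\Gamma_0$ by the plane rotation that takes $\Gamma_0u^0_D$ to $u^1_D$. This defines an isometry $\Gamma=\Gamma_0+\Gamma_1$ with $\|\Gamma_1\|=O(h^{-2})$. The ranges of $\Gamma_1$ and $\Gamma_1^\dagger$ lie in the respective spaces $\mathcal B$. By \eqref{eq:bounded} and its adjoint, the new terms $A_c^1\Gamma_1$ and $\Gamma_1A_c^{0\dagger}$ add $O(h^{-4})$ to our bounds. The terms $\Gamma_1A_c^0$ and $A_c^{1\dagger}\Gamma_1$ involve only the transition between $c$ and $2c$, which has weight at most $2$. They too add $O(h^{-4})$.

Now $\Gamma u_D^0=u_D^1$ for all $|D|\le2$. Equations \eqref{eq:ground} and \eqref{eq:moments} give $\Delta_cu^0_D=0$ for $|D|\le1$. Thus $\Delta_cf=\Delta_cFf$. Apply the bound already proved to $Ff$. Since $Y$ and $SR$ annihilate these ground states, we obtain \eqref{eq:add}.
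\end{proof}

\subsection{Bounding the counts}
\begin{lemma}\label{lem:counts}
At every time, in ensemble $0$ and uniformly in $L$,
\[
\av{\act(d+1)F}=\tO(\kappa),\qquad\av{\act Y}=\tO(\kappa/h),\qquad\av{\act SR}=\tO(\kappa/h).
\]
\end{lemma}

\begin{proof}
Let $S_*=\max_zS_z$. The bound $\E e^S=O(1)$ gives $\E S_*^2=\tO(1)$. By Lemma~\ref{lem:hardy}, $\av{\act d\,\one_{d\ge2}}=\tO(\kappa)$. Splitting at $S_*=C\log(NhT)$, for a large constant $C$, also gives
\begin{equation}\label{eq:tail}
\av{S_*^2W}\le\tO(1)\av W+\mu_0/h
\end{equation}
for every diagonal operator $0\le W\le T$. Each quantity that we differentiate below is initially zero.

\emph{First count.}
Let $Q$ be the projector orthogonal to all ground states, and put $W=Q\one_{d\le2}$. On sectors with $d\le1$, equation \eqref{eq:ground} gives $[W,A_c]=-(1-Q)A_cQ$. For $f$ in such a sector $D$, Cauchy--Schwarz gives
\[
\sum_c|\av{u_{D+c},A_cf}|^2\le\sum_c\av{u_{D+c},\|w\|_1u_{D+c}}\,\Big\langle f,\frac{w_c}{\|w\|_1}f\Big\rangle\lesssim\|f\|^2,
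\]
where the ratio is read as zero on the empty state. On sectors with $d=2$ we have $[W,A_c]=-A_cQ$, and \eqref{eq:bounded} gives $\sum_c\|A_cQf\|^2\lesssim\av{f,S^2f}$. On the other sectors the commutator is zero. By \eqref{eq:growth} and \eqref{eq:tail},
\[
\Big|\frac d{dt}\av{\act W}\Big|\lesssim\sqrt{\mu_0}\,\big(\av{\act W}+\tO(\kappa)\big)^{1/2}.
\]
Hence $\av{\act W}=\tO(\kappa)$. The first claim follows from $(d+1)F\le2W+2d\,\one_{d\ge2}$.

\emph{Second count.}
On regular states, $A_{xy}$ is a product $A'_xA''_y$ of operators on the row and on the column. They satisfy $\|A'_x\|\le h^{-1/2}$ and $\sum_yA_y''^\dagger A''_y\le\|b\|_1$. Each maps the ground factor of its line to a multiple of the next ground factor. Therefore
\[
[Y,A_{xy}]=-(1-Q_x)A_{xy}Q_x-(1-Q_y)A_{xy}Q_y .
\]
The operator $\|b\|_1$ commutes with the first term, and
\[
\sum_{x,y}\big\|\,\|b\|_1^{-1/2}(1-Q_x)A_{xy}Q_xf\big\|^2\le h^{-1}\av{f,Yf}.
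\]
In the middle expression of \eqref{eq:growth}, move the factor $\|b\|_1^{1/2}$ onto $\Psi_{z,c}$ and apply Cauchy--Schwarz. Treat the second term in the same way, with $\|a\|_1$. This gives
\[
\Big|\frac d{dt}\av{\act Y}\Big|\lesssim\big(\mu_0h^{-1}\,\E S_*\,\av{\act Y}\big)^{1/2},
\]
and so $\av{\act Y}=\tO(\kappa/h)$.

\emph{Third count.}
Now let $W=Q$ on the sectors $2c$, and $W=R$ elsewhere. On the sector $2c$, the operator $R$ is the projector orthogonal to the point state. The point state is within $O(1/h)$ of $u_{2c}$. Thus $W-R$ has norm $O(1/h)$ and range in $\mathcal B$. As with $\Gamma_1$ above, it follows that
\[
\sum_c\|[W-R,A_c]f\|^2\lesssim h^{-2}\|f\|^2 .
\]
The commutator $[R,A_c]$ is nonzero only for a cell already stored in a regular block, and there it equals $A_c$. There are at most $d$ such cells, each of weight at most $h^{-2}$.

Finally, $Wu_D=0$ for $|D|\le2$, so $[W,A_c]=[W,A_c]F$. Together these facts give
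\[
\sum_c\|[W,A_c]f\|^2\lesssim h^{-2}\av{f,(d+1)Ff}.
\]
By \eqref{eq:growth} and the first count, $\av{\act W}=\tO(T\sqrt{\mu_0\kappa}/h)=\tO(\kappa/h)$. The last claim follows from $R\le2W+O(h^{-2})\one_{d=2}$ and \eqref{eq:tail}.
\end{proof}

\subsection{Query complexity}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In Lemma~\ref{lem:compare}, let $\Gamma_z$ be the isometry of Lemma~\ref{lem:slice} when block $z$ is active, and the identity otherwise. Inactive blocks contribute nothing, and active blocks have mass $\mu_0$. The components $\Psi_{z,c}$ are orthogonal, so the last term of \eqref{eq:remove} contributes at most $h^{-2}\E S_*$ in total. Lemma~\ref{lem:counts} now gives
\[
\mathcal D=\mu_0\,\tO\big(\kappa h^{-4}+h^{-2}\big).
\]
As $L,L'\to\infty$, the advantage is at most $\tO(\kappa/h^2+\sqrt\kappa/h)+o(1)$. A constant advantage requires $\kappa=\widetilde\Omega(h^2)$, that is, $T=\widetilde\Omega(\sqrt k\,h)$. Lemma~\ref{lem:reduce} completes the proof, since $h=(nm/\eta^2)^{1/3}$.
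\end{proof}

\section{The Lower Bound from Biased Rows}\label{sec:rows}

\subsection{The instance and the isometry}
Take $N=(k-1)n$, with one block for each row of the first $k-1$ slices. A block has two cells, $+$ and $-$, placed in the first two columns. In model $0$, $w_\pm=1/2$. In model $1$, $w_\pm=(1\pm\eta\sigma)/2$ for a uniform sign $\sigma$.

Pair up the rows of each slice. With probability at least $2/9$, the two rows of a pair are active and have opposite signs. They then form a submatrix with entries at most $\mu_0$ and $|\det|=\eta\mu_0^2$. So Lemma~\ref{lem:reduce} applies.

Put $\eta_v=\eta\one_{v\le\mu_0}$. In sector $D$, let $\Gamma_0$ attach to an active block the unit vector proportional to $\sum_\sigma\sqrt{w^D(\sigma)}\ket\sigma$. The mean of $\sigma$ in this vector is $\bar\sigma_D=\tanh\big((D_+-D_-)\operatorname{artanh}\eta\big)$, so $|\bar\sigma_D|\le\min\{1,d\eta\}$. Direct substitution gives
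\begin{equation}\label{eq:sign}
\psi^1_\pm\Gamma_0=\Gamma_0\tilde\psi_\pm,\qquad
\|\psi_\pm^{1\dagger}\Gamma_0-\Gamma_0\psi_\pm^{0\dagger}\|\lesssim\eta\sqrt{\mu_0}.
\end{equation}
Here $\psi^0_\pm$ adds a sample with amplitude $\sqrt{\mu/2}$, and $\tilde\psi_\pm$ adds one with amplitude $\sqrt{\mu(1\pm\eta_v\bar\sigma_D)/2}$.

The second moments of the two models differ, and we compensate by shifting the mass. In a sector with $d=2$, a vector $\mu f(v)$ has squared norm $K^{-1}\int_{\mathcal I}\|f\|^2dv$. Let $\varphi$ be the increasing bijection of $\mathcal I$ with
\[
\varphi'=\gamma^2(1\pm\eta_v^2),
\]
where $\gamma$ is a normalizing constant and the sign is $+$ exactly when the two stored samples are equal. With $s=\eta^2\Lambda\mu_0$, we have $\gamma^{\pm1}=1+O(s)$ and $|\varphi(v)-v|\lesssim s$. Define a unitary by
\[
\mathcal U(\mu f)=\mu\sqrt{\varphi'}\,f\circ\varphi
\]
on these sectors, and by $\mathcal U=1$ elsewhere. We apply Lemma~\ref{lem:compare} with $\Gamma_z=\Gamma_0\mathcal U$.

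Over a distance $O(s)$, the function $\mu(v)$ changes by a factor $O(\Lambda)$. Cauchy--Schwarz and Fubini's theorem therefore give, for $j\in\{0,1\}$,
\begin{align}
\int\mu^j\|f\circ\varphi-f\|^2\,dv&\lesssim s^2\Lambda\int\mu^j\|f'\|^2\,dv,\label{eq:shift}\\
\|\mu^{j/2}(\mathcal U-1)(\mu f)\|^2&\lesssim\frac1K\int\mu^j\Big(s^2\Lambda\|f'\|^2+(\eta_v^4+s^2)\|f\|^2\Big)dv .\label{eq:shift2}
\end{align}
Derivatives are now taken in $v$. The function $f_{z,d}$ is constant on the active interval. After averaging over the other masses, we thus have $K^{-1}\int\mu^{d-1}\|f'_{z,d}\|^2dv\le\mathcal E_{z,d}$.

\subsection{Query complexity}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Lemma~\ref{lem:hardy} holds with $B_0=1$. For $W=\max\{d-2,0\}^2$, we have $[W,A_c]=A_c(2d-3)\one_{d\ge2}$. By \eqref{eq:growth}, the derivative of $\av{\act W}$ is at most a constant times $\sqrt{\mu_0}(\av{\act W}+\tO(\kappa))^{1/2}$. Consequently
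\begin{equation}\label{eq:square}
\av{\act d^2\one_{d\ge2}}=\tO(\kappa).
\end{equation}

\emph{Adding a sample.}
The mismatch is $\Gamma_0(\tilde\psi_c\,\mathcal U-\mathcal U\psi_c^0)$. It vanishes when $d=0$.

When $d=1$, the choice of $\varphi$ gives $\tilde\psi_c=\gamma^{-1}\sqrt{\varphi'}\,\psi^0_c$. Apart from $\Gamma_0$, the mismatch sends $\sqrt\mu f$ to
\[
\mu\sqrt{\varphi'/2}\,\big(\gamma^{-1}f-f\circ\varphi\big).
\]
By \eqref{eq:shift}, its squared norm is $O\big(s^2(\Lambda\mathcal E_{z,1}+\E\mu_z)\big)$.

When $d\ge2$, the mismatch is $\Gamma_0$ applied to $(\tilde\psi_c-\psi_c^0)+\tilde\psi_c(\mathcal U-1)$. The first term is supported on active blocks and has norm $O(\eta^2d\sqrt{\mu_0})$. The second occurs only for $d=2$. By \eqref{eq:shift2} with $j=1$, its contribution is at most a constant times
\begin{equation}\label{eq:two}
s^2\Lambda\mathcal E_{z,2}+\eta^4\mu_0\Pr(z\text{ is active and }d_z=2)+s^2\,\E\mu_z .
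\end{equation}
Sum over the blocks. By Lemma~\ref{lem:hardy} and \eqref{eq:square}, the total is $\tO(\eta^4\mu_0\kappa)$.

\emph{Removing a sample.}
By \eqref{eq:sign}, the mismatch equals $\Gamma_0[\psi_c^{0\dagger},\mathcal U]$ up to an operator of norm $O(\eta\sqrt{\mu_0})$. That operator contributes $O(\eta^2\mu_0)$ in total, because $\sum_{z,c}\|\Psi_{z,c}\|^2\le1$.

The commutator is nonzero only on sectors with two or three samples. With two samples, its contribution is again bounded by \eqref{eq:two}. With three samples, it sends $g=\mu^{3/2}f$ to $-(\mathcal U-1)(\mu\cdot\mu f)/\sqrt2$. Apply \eqref{eq:shift2} with $j=0$ to the function $\mu f$. Since $\|g\|^2=K^{-1}\int\mu\|f\|^2dv$ and $\mu\ge\mu_0$, the contribution is at most a constant times
\[
s^2\Lambda\,\mathcal E_{z,3}+\big(s^2\Lambda/\mu_0+\eta^4\mu_0\big)\|\Psi_{z,c}\|^2 .
\]

Summing all contributions gives $\mathcal D=\mu_0\,\tO(\eta^4\kappa+\eta^2)$. The advantage is therefore $\tO(\eta^2\kappa+\eta\sqrt\kappa)$. A constant advantage requires $T=\widetilde\Omega(\sqrt N/\eta)$, and Lemma~\ref{lem:reduce} gives the bound $\widetilde\Omega(\sqrt{nk}/\epsilon)$.
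\end{proof}

\end{document}
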